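# A Short Proof of the Generalization Bound for Learning from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization error bound of du Plessis, Niu and Sugiyama for *learning from positive and unlabeled data* is usually proved with a ghost sample, Rademacher variables and the contraction principle. In this paper, we replace these tools by one observation: when a point is added to the sample, the margin of the most overfitting classifier at that point cannot decrease. Averaging this observation over a Poisson sample size removes the loss function from the problem and leaves a variance computation. The only cited result that the proof uses is McDiarmid's inequality. We recover the original theorem in full, and the leading constant of its complexity term drops from 2 to the optimal value 1.

## 1 Introduction

In *PU classification*, a binary classifier is trained on $n$ positive samples and $n'$ unlabeled samples. Du Plessis, Niu and Sugiyama [1] bounded the generalization error in this setting, uniformly over a class of kernel classifiers, at the rate $O(1/\sqrt n+1/\sqrt{n'})$. This uniform bound, Theorem 2 of [1], is their main theorem.

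Its proof applies the textbook margin argument [2, 3, 4] to each of the two samples. That argument rests on *symmetrization* and the *contraction principle* [5, 6]. The same route is taken in later PU analyses [7, 8] and in a recent exposition of the margin bound [9], and it is the simplest earlier proof that we know. Other approaches do not give this theorem more cheaply. The PAC-Bayesian argument of [10] loses a logarithm, the sharper bound of [11] itself uses contraction, and the margin results of [12, 13] concern only the hard-margin solution on separable data.

In this paper, we give a more direct proof. Our contributions are as follows:

- We replace both symmetrization and contraction by a single short lemma. Its proof follows one maximizer as one point is added, and needs neither random signs nor induction.
- We deduce the bounds of [1] under the original assumptions. With $L$ the ratio of the largest possible score to the margin, the complexity factor improves from $2L$ to $L+\frac12\min(1,L)$. The leading constant 1 cannot be reduced.

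## 2 PU classification with kernel classifiers

In this section, we fix the notation and recall the bound to be proved.

**Data:** Let $p(x,y)$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with class prior $\pi^*=p(y=+1)$. The positive sample $x_1,\dots,x_n$ is i.i.d. from $p(x\mid y=+1)$. The unlabeled sample, with its latent labels, is an i.i.d. sample $(x'_1,y'_1),\dots,(x'_{n'},y'_{n'})$ from $p(x,y)$. The two samples need not be independent of each other.

**Classifiers:** Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and $C_k=\sup_x\sqrt{k(x,x)}<\infty$. Let $\mathcal F$ be any fixed nonempty subset of $\{f\in\mathcal H:\|f\|\le C_\alpha\}$. This covers the kernel expansions of [1], where $C_\alpha$ is defined as the supremum of their norms. As is implicit in [1], functions in $\mathcal F$ and suprema over $\mathcal F$ are taken to be measurable.

**Losses:** Define
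$$u(t)=\min(1,\max(0,t)),\qquad \ell_\eta(t)=1-u(t/\eta),\qquad \ell_{0\text{-}1}(t)=\mathbf 1\{t\le0\},$$
so that $\ell_{0\text{-}1}\le\ell_\eta$ for every $\eta>0$. The generalization error is $R(f)=\mathbb E_p[\ell_{0\text{-}1}(yf(x))]$. With the weight $c(y)=2/(y+3)$, the empirical error of [1] for a loss $\ell$ is
$$\widehat R_\ell(f)=\frac{\pi^*}{n}\sum_{i=1}^n c(+1)\,\ell(f(x_i))+\frac1{n'}\sum_{j=1}^{n'}c(y'_j)\,\ell(y'_jf(x'_j)).$$
The product $c\,\ell$ is denoted by $\widetilde\ell$ in [1]. We abbreviate
$$L=\frac{C_\alpha C_k}{\eta},\qquad \chi=\frac{\pi^*}{2\sqrt n}+\frac1{\sqrt{n'}},\qquad \varepsilon_\delta=\sqrt{\frac{\ln(2/\delta)}2}.$$

**Existing bound and proof:** Theorem 2 of [1] states that, with probability at least $1-\delta$,
$$R(f)\le\widehat R_{\ell_\eta}(f)+\chi\,(2L+\varepsilon_\delta)\qquad\text{for all }f\in\mathcal F.\tag{1}$$
When the results it cites are unfolded, the proof has five steps:

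1. Replace the largest deviation by its mean, using McDiarmid's inequality.
2. Replace the population error by the error on a ghost sample.
3. Insert random signs and split the supremum in two.
4. Remove the loss one coordinate at a time, comparing two near-maximizers at each stage.
5. Bound the remaining linear term by a second moment.

We keep the two routine steps, 1 and 5. The difficulty lies in steps 2–4, and the next section replaces all three.

## 3 Removal of the loss by adding one point

In this section, we show that deleting the ramp $u$ can only increase the expected largest deviation, provided that the sample size is Poisson.

**Poisson sample:** Let $z_1,z_2,\dots$ be i.i.d. from a distribution $q$ on pairs $z=(x,y)$, and write $c(z)=c(y)$. Let $N$ be an independent Poisson variable with mean $n$. For a bounded function $h$ and $m\ge0$, put
$$\Delta_m(h)=\sum_{i=1}^m c(z_i)h(z_i)-n\int ch\,\mathrm dq.$$
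This is linear in $h$, and the subtracted term does not depend on $m$.

**Lemma 1.** *For every finite nonempty set $\mathcal G$ of bounded measurable functions,*
$$\mathbb E\max_{g\in\mathcal G}\Delta_N(u\circ g)\le\mathbb E\max_{g\in\mathcal G}\Delta_N(g).$$

*Proof.* List $\mathcal G$ in a fixed order, and let $g_m$ be the first maximizer of the score $\Delta_m(u\circ g)$. It depends only on $z_1,\dots,z_m$, and does so symmetrically.

Passing from $m$ to $m+1$ adds $c(z_{m+1})u(g(z_{m+1}))$ to the score of $g$. If $g(z_{m+1})<g_m(z_{m+1})$, then $g$ gains no more than $g_m$, since $u$ is nondecreasing. Such a $g$ therefore stays behind $g_m$, either in score or in the tie-breaking order. Hence
$$g_{m+1}(z_{m+1})\ge g_m(z_{m+1}).\tag{2}$$

The remainder $v(t)=t-u(t)$ is also nondecreasing. With $r_m(z)=c(z)v(g_m(z))$, we get
$$\mathbb E\sum_{i=1}^{m+1}r_{m+1}(z_i)=(m+1)\,\mathbb E\,r_{m+1}(z_{m+1})\ge(m+1)\,\mathbb E\,r_m(z_{m+1})=(m+1)\,\mathbb E\int r_m\,\mathrm dq.$$
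The three steps use symmetry, (2), and the independence of $g_m$ and $z_{m+1}$.

Multiply by $\Pr(N=m+1)$ and sum over $m\ge0$. Since $(m+1)\Pr(N=m+1)=n\Pr(N=m)$, this gives
$$\mathbb E\sum_{i=1}^N r_N(z_i)\ge n\,\mathbb E\int r_N\,\mathrm dq,$$
that is, $\mathbb E\,\Delta_N(v\circ g_N)\ge0$. By linearity, $\mathbb E\,\Delta_N(u\circ g_N)\le\mathbb E\,\Delta_N(g_N)$, which implies the claim. $\square$

**Relation to earlier ideas:** Lemma 1 is a Poisson analogue, for a monotone map, of the contraction principle of Ledoux and Talagrand [5]. Its ingredients are classical. Inequality (2) is a form of the leave-one-out positivity of empirical risk minimization [14], and the exchange of sample points is standard in stability analysis [15]. Poissonization of empirical processes goes back to Kac [16], and the summation over $m$ is an elementary case of Mecke's formula [17]. A Poisson sample size has also been combined with stability in online learning [18].

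What we add is to apply (2) to the maximizer of the deviation and to pass it through the *remainder* $t-u(t)$ instead of the loss. We have not found this argument in the literature.

## 4 Error bounds for PU classification

In this section, we state the resulting bounds. Appendix A contains the remaining steps of their proofs.

**Theorem 1.** *Let $f\in\mathcal F$ and $0<\delta<1$ be fixed. With probability at least $1-\delta$,*
$$R(f)\le\widehat R_{\ell_{0\text{-}1}}(f)+\chi\,\varepsilon_\delta.$$

**Theorem 2.** *Let $\eta>0$ and $0<\delta<1$ be fixed, and put $\kappa=L+\frac12\min(1,L)$. With probability at least $1-\delta$,*
$$R(f)\le\widehat R_{\ell_\eta}(f)+\chi\,(\kappa+\varepsilon_\delta)\qquad\text{for all }f\in\mathcal F.$$

Theorem 1 is the pointwise bound of [1], included for completeness. Since $\kappa\le\frac32L$, Theorem 2 implies (1) for all values of the parameters. For $n=n'$ we have $\chi\le2\sqrt2/\sqrt{n+n'}$, which is the comparison with fully supervised learning made in [1].

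**Illustration:** The following example shows that the leading constant in $\kappa$ is optimal. Let the negative class be uniform on a set $S$ of $M$ points, and let the positive class lie outside $S$. Take $k(x,x')=\mathbf 1\{x=x'\in S\}$ and $\eta=1$, and let $\mathcal F$ be the ball of radius $L\le\sqrt{n'}$.

Let $f$ equal $-L/\sqrt{n'}$ at the points of $S$ that occur in the unlabeled sample, and $0$ elsewhere. Then $f\in\mathcal F$ and $R(f)\ge1-n'/M$. With probability $(1-\pi^*)^{n'}$, all unlabeled points are negative, and then
$$R(f)-\widehat R_{\ell_\eta}(f)\ge\frac L{\sqrt{n'}}-\frac{n'}M-\frac{\pi^*}2.$$
As $\pi^*\to0$ and $M\to\infty$, this probability tends to one, the right-hand side tends to $L/\sqrt{n'}$, and $\chi\to1/\sqrt{n'}$. Since $L$ and $n'$ may be arbitrarily large, $\kappa$ cannot be replaced by $aL+a'$ for any constants $a<1$ and $a'$.

## 5 Conclusion

We proved the generalization error bound for PU classification without Rademacher complexity or the contraction principle. The key step uses only that $u(t)$ and $t-u(t)$ are both nondecreasing. Since the supremum is never split in two, the usual factor 2 does not arise. The Poisson sample size costs an additive term of at most $\chi/2$.

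## References

[1] M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. *NIPS*, 2014.

[2] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.

[3] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

[4] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.

[5] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[6] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

[7] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, and M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. *NIPS*, 2016.

[8] R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. *NIPS*, 2017.

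[9] A. S. Bandeira, A. Singer, and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

[10] D. McAllester. Simplified PAC-Bayesian margin bounds. *COLT*, 2003.

[11] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[12] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[13] M. Raginsky and B. Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.

[14] S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Learning theory: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 25, 2006.

[15] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

[16] M. Kac. On deviations between theoretical and empirical distributions. *PNAS*, 35, 1949.

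[17] J. Mecke. Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 9, 1967.

[18] N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.

[19] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## A Proofs of the error bounds

Sections A.1 and A.2 follow [1]. Section A.3 applies Lemma 1.

### A.1 Reduction to one sample

Fix a loss $\ell$ with values in $[0,1]$. For $n$ i.i.d. pairs $(x_i,y_i)$ from a distribution $q$ concentrated on $\{c\le b\}$, define
$$D=\sup_{f\in\mathcal F}\Big\{\mathbb E_q[c(y)\ell(yf(x))]-\frac1n\sum_{i=1}^nc(y_i)\ell(y_if(x_i))\Big\}.$$
Let $D_{\rm P}$ be this quantity for the positive sample (size $n$, all labels $+1$, $b=\frac12$). Let $D_{\rm U}$ be the same for the unlabeled sample (size $n'$, $b=1$). The identity $1=c(y)\mathbf 1\{y=+1\}+c(y)$ gives
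$$\mathbb E_p[\ell(yf(x))]-\widehat R_\ell(f)\le\pi^*D_{\rm P}+D_{\rm U}\qquad\text{for all }f\in\mathcal F.$$

*McDiarmid's inequality* [19] states the following. If a measurable function $D$ of $n$ independent variables changes by at most $b/n$ when one variable is changed, then $\Pr(D>\mathbb ED+bt/\sqrt n)\le e^{-2t^2}$ for every $t>0$.

Our $D$ has this property. Take $t=\varepsilon_\delta$ for each sample and apply a union bound. With probability at least $1-\delta$,
$$\mathbb E_p[\ell(yf(x))]\le\widehat R_\ell(f)+\pi^*\,\mathbb ED_{\rm P}+\mathbb ED_{\rm U}+\chi\,\varepsilon_\delta\qquad\text{for all }f\in\mathcal F.\tag{3}$$

### A.2 Proof of Theorem 1

Apply (3) to the class $\{f\}$ and the loss $\ell_{0\text{-}1}$. In this case $\mathbb ED_{\rm P}=\mathbb ED_{\rm U}=0$. $\square$

### A.3 Proof of Theorem 2

**Lemma 2.** *For $\ell=\ell_\eta$, we have $\mathbb ED\le b\kappa/\sqrt n$.*

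*Proof.* First let $\mathcal F$ be finite, and let $\mathcal G$ consist of the functions $g(z)=yf(x)/\eta$ with $f\in\mathcal F$. Then $nD=\max_g\Delta_n(u\circ g)-\Delta_n(1)$, and $\mathbb E\,\Delta_n(1)=0$.

Since $|g|\le L$, each summand $c(z_i)u(g(z_i))$ lies in $[0,b\min(1,L)]$. Hence
$$\Delta_n(u\circ g)\le\Delta_N(u\circ g)+b\min(1,L)\,(n-N)_+.$$
As $\mathbb E(n-N)_+=\frac12\mathbb E|N-n|\le\frac12\sqrt n$, Lemma 1 yields
$$n\,\mathbb ED\le\mathbb E\max_{g\in\mathcal G}\Delta_N(g)+\tfrac12b\min(1,L)\sqrt n.\tag{4}$$

To bound the linear term, note that $\Delta_N(h)$ has mean zero. By the law of total variance,
$$\mathbb E\,\Delta_N(h)^2=n\operatorname{Var}_q(ch)+n\,(\mathbb E_q[ch])^2\le nb^2\,\mathbb E_q[h^2].$$
Let $(e_j)$ be an orthonormal basis of the span of $\mathcal F$, and put $h_j(z)=ye_j(x)/\eta$. Since $e_j(x)=\langle e_j,k(x,\cdot)\rangle$, we have $\sum_jh_j^2\le C_k^2/\eta^2$. The Cauchy–Schwarz inequality now gives
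$$\mathbb E\max_{g\in\mathcal G}\Delta_N(g)\le C_\alpha\Big(\sum_j\mathbb E\,\Delta_N(h_j)^2\Big)^{1/2}\le bL\sqrt n.$$
Together with (4), this proves the lemma for finite $\mathcal F$.

The expression maximized in $D$ is bounded and continuous in $f$. If $\mathcal H$ is separable, as it is for every continuous kernel, take increasing finite subsets of $\mathcal F$ with dense union and apply monotone convergence. Section A.4 covers non-separable $\mathcal H$. $\square$

By Lemma 2, $\pi^*\,\mathbb ED_{\rm P}+\mathbb ED_{\rm U}\le\chi\kappa$. Substituting this into (3) with $\ell=\ell_\eta$ and using $\ell_{0\text{-}1}\le\ell_\eta$ proves Theorem 2. $\square$

### A.4 Non-separable spaces

Since [1] does not assume separability, we check that Lemma 2 does not need it. If $q$ has finite support, the restrictions of $\mathcal F$ to that support form a subset of a Euclidean space. This subset is separable, so the limiting argument above applies.

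For general $q$, draw $z_1,\dots,z_M$ from $q$, and let $q_M$ be their empirical distribution. Draw indices $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,M\}$. Let $D_M$ be the quantity $D$ for the distribution $q_M$ and the sample $z_{I_1},\dots,z_{I_n}$. Conditioning on $z_1,\dots,z_M$, the finitely supported case gives $\mathbb ED_M\le b\kappa/\sqrt n$.

The indices are distinct with probability $\rho_M$, which tends to one as $M\to\infty$. Given distinct indices, the selected points are i.i.d. from $q$. Given these points as well, the mean of $\int h\,\mathrm dq_M$ is at least $\int h\,\mathrm dq-n/M$ for every $h$ with values in $[0,1]$. The mean of a supremum is at least the supremum of the means, and $D_M\ge-1$ always. Therefore
$$\frac{b\kappa}{\sqrt n}\ge\mathbb ED_M\ge\rho_M\Big(\mathbb ED-\frac nM\Big)-(1-\rho_M).$$
Letting $M\to\infty$ gives Lemma 2 in general. $\square$
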